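# Tight Pass–Space Tradeoffs for Pure Exploration in Multinomial Logit Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms of Karpov and Zhang for pure exploration in the Multinomial Logit Bandit (MNL-bandit) keep every item that is competitive at some plausible value of the optimal reward. Their memory is linear in the number $N$ of items. We determine how far this memory can be reduced when the items are scanned in passes. If the capacity is $K$, then $K$ passes and $K$ stored items suffice. With $p<K$ passes and item-level gap $\Delta$, we prove a space lower bound of $\min\{N^{1/p},\Delta^{-2/(p(p+3))}\}$ and give matching algorithms, both up to factors polynomial in $K$ and $\log(N/\Delta)$. The lower bound allows an unlimited number of pulls.

## 1 Introduction

In MNL-bandit there are $N$ items. Item $i$ has a known reward $r_i\in(0,1]$ and an unknown preference $v_i\in(0,1]$. A *pull* offers an assortment $S\subseteq[N]$ of at most $K\le N$ items to a customer. The customer buys $i\in S$ with probability $v_i/(1+\sum_{j\in S}v_j)$, and otherwise buys nothing.

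**Definition 1 (best assortment).** The expected reward of $S$ is
$$R(S)=\frac{\sum_{i\in S}r_iv_i}{1+\sum_{i\in S}v_i}.$$
Let $\theta_{\mathbf v}$ be its maximum over $|S|\le K$, and let $S_{\mathbf v}$ be a maximizer of smallest size.

*Pure exploration* is the task of finding $S_{\mathbf v}$. Karpov and Zhang [KZ22] solve it by repeated pruning. View item $i$ as the line $\ell_i(\theta)=(r_i-\theta)v_i$. Then $S_{\mathbf v}$ consists of the highest positive lines at $\theta_{\mathbf v}$, up to $K$ of them. Since $\theta_{\mathbf v}$ depends on all the items, their subroutine PRUNE keeps any item that could be among the highest at *some* $\theta$ in a confidence interval. Each round scans the surviving items and stores an estimate for each, which takes $\Theta(N)$ words.

In multi-armed bandits (MAB) no such hedging is needed: given the gap, one scan and one stored arm suffice [AW20]. We ask how much of it is necessary in MNL-bandit. The question arises, for example, when a retailer tests a large catalog product by product and can retain only a few products.

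**Space Complexity.** We use the smallest of the item-level gaps, which governs the number of rounds in [KZ22].

**Definition 2 (gap).** Let $\eta_i=\ell_i(\theta_{\mathbf v})$. For $j\notin S_{\mathbf v}$, let $\Delta_j=\min_{i\in S_{\mathbf v}}\eta_i-\eta_j$ if $|S_{\mathbf v}|=K$, and $\Delta_j=-\eta_j$ otherwise. Define
$$\bar\Delta=\min\Big\{\min_{j\notin S_{\mathbf v}}\Delta_j,\ \min_{i\in S_{\mathbf v}}(r_i-\theta_{\mathbf v})\Big\}.$$

**Definition 3 (streaming model).** The algorithm is given $N$, $K$ and a number $\Delta\in(0,1/2]$ with $\Delta\le\bar\Delta$. In each pass the items arrive in the order $1,\dots,N$. The algorithm can see the rewards of the arriving item and of the items it *holds*, and can pull assortments made of these items. Its *space* is the number of bits it stores, including $\lceil\log_2N\rceil$ bits for the index of each held item.

For one pass we also consider the *item-counting model* of [AW20]. There only held items are charged, and the output must be held at the end. With two passes this model is trivial, since one can first estimate all items and then collect the best ones.

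**Definition 4.** Let $\alpha_p=p(p+3)/2$ and $\Psi_p=\min\{N^{1/p},\ \Delta^{-1/\alpha_p}\}$.

**Our Results.** Our main result is that every algorithm with $p<K$ passes needs $\Omega(\Psi_p/(p^3K^{1/p}))$ bits, however many pulls it makes (Section 5). We show that this is tight in two ways. With $p$ passes, $O(p^2K^3\log^3(N/\Delta)\cdot\Psi_p)$ bits suffice (Section 4). With $K$ passes it suffices to hold $K$ items (Section 3).

Thus, for fixed $K$ and $N\ge\Delta^{-1/2}$, the space complexity up to logarithmic factors is as follows.

| passes | $1$ | $2$ | $3$ | any $p<K$ | $p\ge K$ |
|---|---|---|---|---|---|
| space | $\Delta^{-1/2}$ | $\Delta^{-1/5}$ | $\Delta^{-1/9}$ | $\Delta^{-2/(p(p+3))}$ | $1$ |

The exponent decays quadratically in $p$ and vanishes at exactly $K$ passes. For one pass we also determine the dependence on $K$. When $N\ge4K$ and $\Delta\le10^{-6}/K$, the number of items that must be held is $\min\{N,\sqrt{K/\Delta}\}$, up to a factor $O(\log K)$.

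Our algorithms fail with probability at most $\delta\le1/3$ and make
$$\Gamma=O\big(NK^2\Delta^{-2}\ln(N/\delta)\big)$$
pulls per pass. Up to logarithms, this is the bound of the basic algorithm of [KZ22] when all gaps are $\Theta(\Delta)$. Unlike that algorithm, ours need $\Delta$ as input, and their pull counts do not adapt to the individual gaps.

### 1.1 Related Work

Pure exploration in MNL-bandit has also been studied with assortment-level gaps [Yan21], with a fixed budget [Fan22], and with item features [LO26]. These works concern the number of pulls. We know of no earlier space lower bound for the problem.

Streaming MAB was introduced by Assadi and Wang [AW20]. Its multi-pass lower bounds [AW24, KW25] apply to algorithms with a limited number of pulls. They disappear when pulls are free, because the algorithm can then keep the best arm seen so far. Our bound has a different cause: the order of two items depends on the other items.

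The closest technical work is on streaming linear programming in the plane. For $n$ constraints, $O(p)$ passes and $\tilde O(n^{1/p})$ space suffice [CC07, AKZ19]. For $p$ passes, Chan and Chen [CC07] prove an $\Omega(n^{1/p})$ bound in a restricted deterministic model, and Assadi, Karpov and Zhang [AKZ19] prove an $\Omega(n^{1/(2p)})$ bound for general algorithms. Precision-dependent algorithms appear in [CGW25]. The exponents in these works decay like $1/p$. Their lower bounds cannot transfer directly to our problem, which is easy once $p\ge K$.

We use several known ideas.

- Lemma 2 is a parabolic version of the nearest-neighbor construction for approximating convex bodies [BI75, Cha06]. Planar kernels of size $O(K/\sqrt\epsilon)$ for the top $K$ levels appear in [AHY08].
- The tree in Algorithm 2 follows the adaptive sampling of Hershberger and Suri [HS08]. We add the records and probes that carry information into the next pass.
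- Narrowing a search by quantiles goes back to Munro and Paterson [MP80].
- The test $\ell_j(\theta)\ge\theta/K$, which underlies the first pass of Algorithm 1, is used for a prophet inequality in [GHPZ23].

## 2 Preliminaries

For every $S$ and $\theta$,
$$\sum_{i\in S}\ell_i(\theta)-\theta=\Big(1+\sum_{i\in S}v_i\Big)\big(R(S)-\theta\big).\tag{1}$$
In particular $\sum_{i\in S_{\mathbf v}}\eta_i=\theta_{\mathbf v}$. Definition 2 gives
$$\eta_i-\eta_j\ge\Delta\qquad\text{for all }i\in S_{\mathbf v},\ j\notin S_{\mathbf v}.\tag{2}$$

Let $\gamma$ be the largest power of two not exceeding $\Delta/(64K)$. Put $\xi=2K\gamma\le\Delta/32$ and $G=\{\gamma,2\gamma,\dots,1\}$.

Whenever item $i$ arrives, our algorithms round $r_i$ up to $\hat r_i\in G$. They also pull $\{i\}$ a total of $O(\gamma^{-2}\ln(N/\delta))$ times. The no-purchase probability is $1/(1+v_i)\ge1/2$, so Hoeffding's inequality yields an estimate within $\gamma/2$ of $v_i$. Let $\hat v_i$ be the point of $G$ nearest to it. By a union bound over at most $K$ passes, the event
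$$\mathcal E=\{|\hat v_i-v_i|\le\gamma\text{ for every item in every pass}\}$$
has probability at least $1-\delta$. We condition on $\mathcal E$ in all upper bounds. An algorithm aborts if it would exceed its space bound.

Estimates of one item from different passes may differ by up to $2\gamma$. An estimated item fits in a *word* of $O(\log(N/\Delta))$ bits. We ignore an additive $O(\log\log(1/\delta))$ bits for counting pulls.

A *pool* is a set of distinct items, each carrying an estimate from some pass. We write $\hat\ell_i$ and $\hat R$ for lines and rewards computed from estimates. We write $\hat\theta(X)$ for the maximum of $\hat R$ over assortments in a pool $X$.

**Definition 5 (Top, after [KZ22]).** Order the items of a pool $X$ by decreasing $\hat\ell_i(\theta)$, breaking ties by index. Then $\mathrm{Top}(X,\theta)$ consists of those among the first $K$ that have $\hat\ell_i(\theta)>0$.

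This set maximizes $\sum_{i\in S}\hat\ell_i(\theta)$ over assortments in $X$. By (1), its sum is at least $\theta$ if and only if $\hat\theta(X)\ge\theta$. Also by (1), $\mathrm{Top}(X,\hat\theta(X))$ attains $\hat\theta(X)$.

The next three lemmas are proved in Appendix A. The first says that the estimates preserve the answer.

**Lemma 1.** *Let $X$ be a pool.*

(a) *$|\hat R(S)-R(S)|\le\xi$ for every assortment $S\subseteq X$.*

(b) *Let $\theta\in[0,1]$ with $|\theta-\theta_{\mathbf v}|\le\Delta/4$. At $\theta$, the estimated lines of items in $S_{\mathbf v}$ are positive and strictly above all others. If $|S_{\mathbf v}|<K$, the others are negative. In particular, $X\cap S_{\mathbf v}\subseteq\mathrm{Top}(X,\theta)$.*

(c) *If $S_{\mathbf v}\subseteq X$, then $|\hat\theta(X)-\theta_{\mathbf v}|\le\xi$ and $\mathrm{Top}(X,\hat\theta(X))=S_{\mathbf v}$.*

By (c), it is enough to find a small pool that contains $S_{\mathbf v}$. The second lemma is a one-pass substitute for PRUNE.

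**Lemma 2.** *Let $J$ and $U$ be closed intervals of lengths $L,s>0$, and let $n\ge1$ be an integer. There is a one-pass procedure $\mathrm{SKETCH}(J,U,n)$ that is fed items with $\hat v_i\in U$ and holds $O(Kn)$ of them. For every fed item $i$ that is not held and every $\theta\in J$, it holds $K$ items $j$ with*
$$\hat\ell_j(\theta)\ge\hat\ell_i(\theta)-\frac{Ls}{16n^2}.$$

Partition $G$ into runs of consecutive points, called *cells*. The *signature* of $X$ at $\theta$ is the multiset of cells containing the preferences $\hat v_i$ of the items in $\mathrm{Top}(X,\theta)$.

**Lemma 3.** *Let $X$ be a pool whose preferences occupy at most $M$ cells.*

(a) *Among any intervals with disjoint interiors, at most $KM$ have different signatures at their two ends.*

(b) *Suppose the signatures at $x$ and $y$ agree, $\theta\in[x,y]$, and $i\in\mathrm{Top}(X,\theta)\setminus\mathrm{Top}(X,x)$. Then $\hat v_i$ lies in a cell of that signature, and this cell has at least two points.*

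## 3 The Basic Algorithm

The basic algorithm selects one item per pass. It scores a candidate as if copies of it filled all the remaining places.

> **Algorithm 1.** Set $A\gets\emptyset$. While $|A|<K$:
> 1. Let $k=K-|A|$. In one pass, find an item $j\notin A$ that maximizes
> $$\sigma_j=\frac{\sum_{i\in A}\hat r_i\hat v_i+k\,\hat r_j\hat v_j}{1+\sum_{i\in A}\hat v_i+k\,\hat v_j}.$$
> 2. If $\sigma_j>\hat R(A)$, add $j$ to $A$. Otherwise leave the loop.
>
> Return $A$.

**Theorem 4.** *Algorithm 1 returns $S_{\mathbf v}$ with probability at least $1-\delta$. It makes at most $K$ passes, holds at most $K$ items, and uses $O(K\log(N/\Delta))$ bits.*

*Proof.* The resource bounds are immediate. Assume inductively that $A\subseteq S_{\mathbf v}$. Let $X$ be the pool of all items, with the stored estimates on $A$ and the current estimates elsewhere. By Lemma 1(c), $\theta=\hat\theta(X)$ equals $\hat R(S_{\mathbf v})$, and Lemma 1(b) applies at $\theta$. Put
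$$\mu=\frac1k\sum_{i\in S_{\mathbf v}\setminus A}\hat\ell_i(\theta).$$
Then $\sum_{i\in A}\hat\ell_i(\theta)+k\mu=\theta$. Hence $\sigma_j\ge\theta$ if and only if $\hat\ell_j(\theta)\ge\mu$.

Suppose $A\ne S_{\mathbf v}$. Then $\mu>0$, so $\hat R(A)<\theta$. The highest line of $S_{\mathbf v}\setminus A$ has value at least $\mu$. Every $j\notin S_{\mathbf v}$ has value less than $\mu$. Indeed, if $|S_{\mathbf v}|=K$ then $\mu$ is an average of larger values, and otherwise $\hat\ell_j(\theta)<0$. So the maximizer lies in $S_{\mathbf v}$ and is added.

Suppose $A=S_{\mathbf v}$ and $k\ge1$. Then $\mu=0$ and all other lines are negative. Thus $\sigma_j<\theta=\hat R(A)$ for all $j\notin A$, and the algorithm stops. ∎

## 4 The Few-Pass Algorithms

With fewer than $K$ passes we narrow two ranges at once. Using about $m$ words, each pass shrinks the range of relevant preferences by a factor $m$. In pass $t$, Lemma 2 then shrinks the range of $\theta_{\mathbf v}$ by a factor $m^{t+1}$. This gives the exponent $2+3+\dots+(p+1)=\alpha_p$.

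The difficulty is that the relevant preferences depend on $\theta_{\mathbf v}$, and we cannot afford separate passes to locate it. The subroutine LOCATE solves this by starting tests in the middle of one pass and finishing them in the next. Each test ends just before its answer is needed.

Let $D=\lceil\log_2(8/\Delta)\rceil$ and $B=K(D+1)$. At step $\tau$ of a pass, the caller decides whether item $\tau$ is *admitted*. It also supplies a partition $\mathcal P_\tau$ of $G$ in which the items admitted so far in this pass occupy at most $M$ cells.

> **Algorithm 2: LOCATE.** Start with $X=\emptyset$ and the one-node tree $\mathcal T_0$ on $[0,1]$. For $\tau=1,\dots,N$:
> 1. If item $\tau$ is admitted, add it to $X$. Call the resulting pool $X_\tau$.
> 2. Build a tree $\mathcal T_\tau$ of dyadic intervals from the root $[0,1]$. Split a node in half if its depth is less than $D$ and the signatures of $X_\tau$ at its ends differ under $\mathcal P_\tau$. Forget the data of nodes not in $\mathcal T_\tau$.
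> 3. At each leaf $[x,y]$, discard any probe and overwrite its *record*. The record consists of $\mathrm{Top}(X_\tau,x)$ and the cells with at least two points in the signature at $x$. These cells are called *windows*. Internal nodes keep their old records, if any.
> 4. At each internal node that was not internal in $\mathcal T_{\tau-1}$, set $\beta\gets\tau$ and start a *probe* at its midpoint.
> 5. Set $X\gets\bigcup_x\mathrm{Top}(X_\tau,x)$, where $x$ ranges over the ends of all nodes.
>
> At the end of the pass, *bank* (keep permanently) all items in the records of $\mathcal T_N$.

A probe at $z$ maintains $\mathrm{Top}(\cdot,z)$ over items $\beta,\dots,N$ of this pass and items $1,\dots,\beta-1$ of the next, admitted or not. It then points to the right child if the sum of these top lines at $z$ is at least $z$. Otherwise it points to the left child.

For an item $i$, walk down $\mathcal T_N$ from the root. Follow the probe as long as the current node is internal and has $\beta\le i$. Let $\Lambda(i)$ be the set of windows in the record of the node reached.

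Both algorithms below run LOCATE in every pass, and $\Lambda_t$ refers to pass $t$. The first is designed for large $N$.

> **Algorithm 3.** Let $m=\lceil(2/\Delta)^{1/\alpha_p}\rceil$, $L_t=m^{-\alpha_{t-1}}+8\xi$ and $J_1=[0,L_1]$. In pass $t=1,\dots,p$:
> 1. Use the cells $G\cap((a-1)m^{-t},am^{-t}]$ for integers $a$.
> 2. If $t=1$, admit every item and feed it to $\mathrm{SKETCH}(J_1,[0,1],Km)$.
> 3. If $t>1$, admit item $i$ if $\hat v_i$ lies in the closed $2\gamma$-neighborhood $W^+$ of some window $W\in\Lambda_{t-1}(i)$. Feed it to $\mathrm{SKETCH}(J_t,W^+,Km)$ for one such $W$, creating that sketch at its first use.
> 4. Let $C_t$ be the pool of all items that are banked or held by the sketches of this pass. Let $J_{t+1}$ be the interval of length $L_{t+1}$ with left end $\hat\theta(C_t)-\xi$.
>
> Return $\mathrm{Top}(C_p,\hat\theta(C_p))$.

The second is designed for small $\Delta$. It uses cells of small population in place of cells of small length.

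> **Algorithm 4.** Let $m=\lceil N^{1/p}\rceil$. In pass $t=1,\dots,p$:
> 1. Admit item $i$ if, for every $u<t$, $\hat v_i$ is within $2(p-t+1)\gamma$ of a window in $\Lambda_u(i)$.
> 2. Maintain $O(Bm)$ *fences* in $G$, such that any interval without a fence contains at most a $1/(Bm)$ fraction of the estimates admitted so far in this pass (Lemma 12).
> 3. Make each point of $G$ within $2p\gamma$ of a fence a cell by itself. The maximal runs of the other points are the remaining cells.
>
> Let $C$ consist of the banked items and all items admitted in pass $p$. Return $\mathrm{Top}(C,\hat\theta(C))$.

**Theorem 5.** *Let $1\le p<K$. Of Algorithms 3 and 4, the one with the smaller $m$ returns $S_{\mathbf v}$ with probability at least $1-\delta$. It uses $p$ passes, $p\Gamma$ pulls and $O(p^2K^3\log^3(N/\Delta)\cdot\Psi_p)$ bits.*

The proof rests on the following properties of LOCATE.

**Lemma 6.** *LOCATE uses $O(K^2MD)$ words, and the following hold.*

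(a) *$\Lambda(i)$ is known when item $i$ arrives in the next pass.*

(b) *There is a list of at most $B$ pairs $(W,\tau)$, each with $W$ a cell of $\mathcal P_\tau$, such that for every $i$, each window of $\Lambda(i)$ occurs in a pair with $\tau\ge i$.*

(c) *Every admitted item $i\in S_{\mathbf v}$ is banked, or its estimate $\hat v_i$ lies in a window of $\Lambda(i)$.*

*Proof.* By Lemma 3(a), each depth has at most $KM$ internal nodes. So the tree has $O(KMD)$ nodes, and each accounts for $O(K)$ words.

The walk for $i$ uses only probes with $\beta\le i$. These have finished when $i$ arrives again, which proves (a).

Let $I=[x,y]$ be the node reached. Either $I$ is the root, or its parent has been internal from step $i$ on. So $I$ belongs to all of $\mathcal T_i,\dots,\mathcal T_N$. Put $\tau=N$ if $I$ is a leaf of $\mathcal T_N$, and $\tau=\beta(I)-1$ otherwise. Then $\tau\ge i$, the node $I$ is a leaf of $\mathcal T_\tau$, and its final record was written at step $\tau$. All walks are prefixes of one path with at most $D+1$ nodes, and a record has at most $K$ windows. This proves (b).

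For (c), let $Y=X_i\cup\dots\cup X_\tau$, a pool that contains $i$. Since $I$ is present throughout these steps, line 5 never removes a top item at $x$ or at $y$. By induction over the steps,
$$\mathrm{Top}(Y,x)=\mathrm{Top}(X_\tau,x),\qquad \mathrm{Top}(Y,y)=\mathrm{Top}(X_\tau,y).$$

A finished probe has seen every item exactly once. By Lemma 1(c), a probe at $z$ points right only if $z\le\theta_{\mathbf v}+\xi$, and left only if $z\ge\theta_{\mathbf v}-\xi$. Hence $I$ contains a point $\theta$ with $|\theta-\theta_{\mathbf v}|\le\xi$. There are two cases.

1. *$I$ has depth $D$.* Then $|x-\theta_{\mathbf v}|\le\xi+\Delta/8\le\Delta/4$. Lemma 1(b) gives $i\in\mathrm{Top}(Y,x)$, so $i$ is banked.
2. *$I$ has smaller depth.* Since $I$ is a leaf of $\mathcal T_\tau$, the signatures of $Y$ at $x$ and $y$ agree under $\mathcal P_\tau$. Lemma 1(b) gives $i\in\mathrm{Top}(Y,\theta)$. By Lemma 3(b), either $i$ is in the record or $\hat v_i$ is in one of its windows. ∎

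Two estimates of an item differ by at most $2\gamma$. So Lemma 6(c) and induction on $t$ give, for both algorithms:
$$\text{every } i\in S_{\mathbf v}\text{ is banked before pass } t \text{ or admitted in pass } t.\tag{3}$$

**Correctness.** For Algorithm 4, statement (3) gives $S_{\mathbf v}\subseteq C$, and Lemma 1(c) applies.

Consider Algorithm 3. A window from pass $t-1$ has at least two points, so $\gamma<m^{-(t-1)}$ and $W^+$ has length at most $5m^{-(t-1)}$. The error in Lemma 2 is therefore at most
$$e_t=\frac{L_t\,m^{-(t+1)}}{2K},$$
and this also holds for $t=1$. Since $\alpha_t=\alpha_{t-1}+t+1$, we have
$$Ke_t+4\xi\le L_{t+1}.\tag{4}$$

We show by induction that $\theta_{\mathbf v}\in J_t$. This is clear for $t=1$. Suppose it holds for $t$. Every estimate satisfies $|\hat\ell_j(\theta_{\mathbf v})-\eta_j|\le2\gamma$. By (3) and Lemma 2,
$$\text{each } i\in S_{\mathbf v}\setminus C_t \text{ has } K \text{ substitutes } j\in C_t \text{ with } \eta_j\ge\eta_i-e_t-4\gamma.\tag{5}$$
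Starting from $S_{\mathbf v}$, replace the items outside $C_t$ one at a time. At each replacement the set has at most $K-1$ other members, so an unused substitute exists. We obtain an assortment $S\subseteq C_t$ with $\sum_{j\in S}\eta_j\ge\theta_{\mathbf v}-Ke_t-2\xi$. By (1) and Lemma 1(a),
$$\theta_{\mathbf v}-Ke_t-3\xi\le\hat\theta(C_t)\le\theta_{\mathbf v}+\xi.$$
Together with (4), this gives $\theta_{\mathbf v}\in J_{t+1}$.

Finally, $e_p+4\gamma\le L_{p+1}\le\Delta/2+\Delta/4<\Delta$. If some $i\in S_{\mathbf v}$ were outside $C_p$, then by (2) and (5) all its $K$ substitutes would also lie in $S_{\mathbf v}$. This contradicts $|S_{\mathbf v}|\le K$. So $S_{\mathbf v}\subseteq C_p$, and Lemma 1(c) applies.

**Space Complexity.** In Algorithm 3 each pass uses at most $B$ windows. Each $W^+$ meets at most $5m+1$ cells of the current pass, so $M=6Bm$ is valid. The $p$ runs of LOCATE, including their banked items, take $O(pK^3D^2m)$ words. The sketches of a pass take $O(BK^2m)$ words.

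In Algorithm 4 we have $M=O(pBm)$, so the runs of LOCATE take $O(p^2K^3D^2m)$ words. The fences take $O(Bm\log N)$ words. It remains to count the items admitted in the last pass. Let $n_t$ be the number admitted in pass $t$.

Suppose $i$ is admitted in pass $t+1$. Then its estimate in pass $t$ was within $2(p-t+1)\gamma$ of a window of $\Lambda_u(i)$, for every $u\le t$. The cases $u<t$ show that $i$ was admitted in pass $t$. The case $u=t$ gives a pair $(W,\tau)$ from Lemma 6(b), with $\tau\ge i$, such that this estimate is within $2p\gamma$ of $W$.

The $2p\gamma$-neighborhood of $W$ is an interval with no fence of step $\tau$. So each of the at most $B$ pairs accounts for at most $n_t/(Bm)$ items. Hence $n_{t+1}\le n_t/m$ and $n_p\le N/m^{p-1}\le m$. This completes the proof of Theorem 5. ∎

For one pass we can sharpen the dependence on $K$. The proof is in Appendix B.

**Theorem 7.** *For $K\ge2$, there is a one-pass algorithm that returns $S_{\mathbf v}$ with probability at least $1-\delta$, makes $\Gamma$ pulls, and holds $O((K+\sqrt{K/\Delta})\log K)$ items.*

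## 5 Lower Bound

We now show that neither the exponents in Section 4 nor the number of passes in Section 3 can be improved.

**Theorem 8.** *Let $1\le p<K\le N$. Consider a randomized $p$-pass algorithm that returns $S_{\mathbf v}$ with probability at least $2/3$ on every instance with $\bar\Delta\ge\Delta$. It may make any number of pulls, and may even be told $v_i$ when item $i$ arrives.*

(a) *It uses $\Omega\big(\Psi_p/(p^3K^{1/p})\big)$ bits.*

(b) *Let $p=1$, $N\ge4K$ and $\Delta\le10^{-6}/K$. In the item-counting model it holds $\Omega(\min\{N,\sqrt{K/\Delta}\})$ items.*

**Corollary 9.** *Let $K\ge2$ and $Q\ge(K\log_2(N/\Delta))^{10}$. The number of passes needed with $O(Q)$ bits is*
$$\Theta\Big(\min\Big\{K,\ 1+\log_QN,\ 1+\sqrt{\log_Q(1/\Delta)}\Big\}\Big).$$

*Proof.* By Theorems 4 and 5, it suffices that $p=K$ or $\Psi_p\le\sqrt Q$. By Theorem 8, $p<K$ forces $\Psi_p=O(K^4Q)=O(Q^2)$. ∎

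Like the proofs in [CC07, AKZ19], our proof nests small convex curves inside larger ones. Two features of MNL-bandit call for a different construction.

1. All items compete for the same $K$ places, and by Theorem 4 a hard instance must use more than $p$ of them. Our best assortment is an entire root-to-leaf path of a tree. Each vertex shifts $\theta_{\mathbf v}$ into the region where one chosen child beats its siblings.
2. The gap must be as large as possible, since a lost power of the arity at any level would change the exponent.

**Pointer Jumping.** Take a complete $m$-ary tree with depths $0,\dots,p$, and one player per depth. Each internal vertex has a pointer to one of its children, and each leaf has a bit. A player sees only the data at its own depth. In each round the players broadcast in the order of depths $p,p-1,\dots,0$. They must output the bit of the leaf reached by following pointers from the root.

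**Lemma 10** ([CCM16, Theorem 4.5], as stated in [CW16, Theorem 3.2]). *A public-coin protocol for this problem with $p$ rounds, error at most $1/3$, and at most $C$ bits per round has $C=\Omega(m/p^2)$.*

**The Instance.** Fix an integer $m\ge2$ with $2Km^p\le N$. Let
$$k_1=\dots=k_p=\lfloor K/(p+1)\rfloor,\qquad k_0=K-pk_1,\qquad \kappa_d=k_d/K.$$
Then $\sum_d\kappa_d=1$ and $\kappa_d\ge1/(4p)$.

We describe items by affine functions $g$ with $|g(0)|\le1/8$ and slope $|g'|\le1/4$. The item of $g$ has
$$v=\frac{1-g'}{K}\in\Big[\frac3{4K},\frac5{4K}\Big],\qquad r=\frac14+\frac{1/4+g(0)}{1-g'}\in[0.35,\ 0.75].$$
It is a valid item because $K\ge2$. Its line satisfies
$$\ell\big(\tfrac14+x\big)=\tfrac1K\big(\tfrac14-x+g(x)\big).\tag{6}$$

Define the scales
$$s_d=\frac1{8(12m)^d},\qquad L_0=\frac1{384p},\qquad L_{d+1}=\frac{s_dL_d}{288pm^2},\qquad h_d=12pL_d.$$
Then $h_0=1/32$, and
$$\sum_{e\ge d}s_e\le2s_d,\qquad \sum_{e\ge d}L_e\le2L_d,\qquad 2L_{d+1}\le\frac{L_d}{4m},\qquad 3h_{d+1}=\frac{s_dL_d}{8m^2}.\tag{7}$$

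Each vertex $u$ gets a center $x_u$ and affine functions $b_u,F_u$. None of them depends on the players' inputs. At the root $o$, put
$$x_o=\sum_{d=0}^p\kappa_dh_d,\qquad b_o=0,\qquad F_o(x)=2x_o-2x.$$
If $u$ has depth $d$ and $a$ is its $c$-th child, $c\in[m]$, put
$$x_a=x_u+\frac{cL_d}m,\qquad f_a(x)=\frac{s_d}{2L_d}\big((x-x_u)^2-(x-x_a)^2\big)=\frac{cs_d}m\Big(x-\frac{x_u+x_a}2\Big),$$
$$b_a=b_u+f_a,\qquad F_a=F_u+\Big(\sum_{e>d}\kappa_e\Big)f_a+\kappa_dy_a.$$
Here the constant $y_a$ is chosen so that $F_a(x_a)=0$. The functions $f_a$ of the children of $u$ are tangents to one parabola. They satisfy
$$f_a(x)\le s_d\max\{0,x-x_u\}\ \text{ for all }x,\qquad f_a(x)\ge0\ \text{ for }x\ge x_a.\tag{8}$$

The items come in blocks of identical copies.

- An internal vertex $u$ at depth $d$ that points to $a$ contributes $k_d$ copies of $g_u=b_u+2h_d+y_a$.
- A leaf $u$ contributes two blocks of $k_p$ copies, numbered $0$ and $1$. The block named by its bit has the function $g_u=b_u+2h_p$. The other block has the function $b_u$.

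This gives at most $2Km^p$ items. We pad to $N$ items with copies of the function $0$. The stream lists the padding and the leaves first, and then the depths $p-1,\dots,0$, all in fixed positions.

Let $u_0,\dots,u_p$ be the pointer path. Let $S$ consist of the blocks with functions $g_{u_0},\dots,g_{u_p}$, so that $|S|=K$.

**Lemma 11.** *All the items are valid, $S_{\mathbf v}=S$, and $\bar\Delta\ge K^{-1}(384m)^{-\alpha_p}$.*

*Proof.* *Validity.* Let $a$ be a child of a vertex $u$ at depth $d$. The slope of $F_u$ lies in $[-2,-7/4]$ and $F_u(x_u)=0$, so $|F_u(x_a)|\le2L_d$. Also $0\le f_a(x_a)\le L_d$. Hence $|y_a|\le3L_d/\kappa_d\le h_d$. So every vertex $u$ at depth $d$ satisfies
$$b_u+h_d\le g_u\le b_u+3h_d.\tag{9}$$
All centers lie in $[0,h_0+2L_0]\subseteq[0,1/16]$. Therefore $b_u$ has slope in $[0,1/4]$ and $b_u(0)\in[-1/64,0]$. By (9), every function used has value in $[-1/64,3/32]$ at $0$, and so describes a valid item.

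*The reward of $S$.* Let $x^*=x_{u_p}$ and $\theta^*=1/4+x^*$. Unrolling the recursions gives
$$\sum_{d=0}^p\kappa_dg_{u_d}(x)-2x=F_{u_p}(x),$$
which vanishes at $x^*$. By (6), $\sum_{i\in S}\ell_i(\theta^*)=1/4-x^*+2x^*=\theta^*$. Thus $R(S)=\theta^*$.

*Items of $S$ are high.* Let $\lambda=b_{u_p}(x^*)$. We have $0\le x^*-x_{u_d}\le2L_d$ for all $d$. So (8) gives $0\le f_{u_{d+1}}(x^*)\le L_d/4$ for $d<p$. Summing along the path,
$$\lambda-L_d/2\le b_{u_d}(x^*)\le\lambda.\tag{10}$$
By (9), $g_{u_d}(x^*)\ge\lambda+h_d/2\ge\lambda+h_p/2$.

*All other items are low.* We claim that their functions are at most $\lambda$ at $x^*$. For the padding and for the other block of $u_p$, this follows from (10).

Let $w$ be a vertex off the path, and let $u_d$ be its deepest ancestor on the path. Write $a=u_{d+1}$. Let $a'\ne a$ be the child of $u_d$ whose subtree contains $w$, and put $z=|x^*-x_{a'}|$. By (7), $|x^*-x_a|\le L_d/(4m)$. Since $|x_a-x_{a'}|\ge L_d/m$, we get
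$$z\ge\frac{3L_d}{4m},\qquad |x^*-x_a|\le\frac z3.$$
Consequently,
$$b_a(x^*)-b_{a'}(x^*)=\frac{s_d}{2L_d}\big(z^2-(x^*-x_a)^2\big)\ge\frac{4s_dz^2}{9L_d}\ge\frac{s_dz}{3m}.$$
All centers in the subtree of $a'$ are at least $x_{a'}$. So (7) and (8) give
$$b_w(x^*)-b_{a'}(x^*)\le2s_{d+1}z=\frac{s_dz}{6m}.$$
Combining the last two displays,
$$b_a(x^*)-b_w(x^*)\ge\frac{s_dz}{6m}\ge\frac{s_dL_d}{8m^2}=3h_{d+1}.$$
By (9) and (10), every function contributed by $w$ has value at most $b_w(x^*)+3h_{d+1}\le\lambda$ at $x^*$. This proves the claim.

*The gap.* Every reward exceeds $\theta^*$ by at least $0.35-5/16>1/32$. So at $\theta^*$ the lines of $S$ are positive, and by (6) they exceed all other lines by at least $h_p/(2K)$. Their sum is $\theta^*$. By (1), $\theta_{\mathbf v}=\theta^*$ and $S_{\mathbf v}=S$, and then $\bar\Delta\ge h_p/(2K)$. Finally,
$$\frac2{h_p}=64\,(2304p)^p\,12^{p(p-1)/2}\,m^{\alpha_p}\le384^{2p}\,48^{p(p-1)/2}\,m^{\alpha_p}\le(384m)^{\alpha_p}.$$
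Here we used $64\cdot2304=384^2$, $p\le2^{p-1}$ and $\alpha_p=2p+p(p-1)/2$. ∎

*Proof of Theorem 8.* Take
$$m=\Big\lfloor\min\Big\{\Big(\frac N{2K}\Big)^{1/p},\ \frac{(K\Delta)^{-1/\alpha_p}}{384}\Big\}\Big\rfloor.$$
If $m<2$, then $\Psi_p/K^{1/p}=O(1)$ and (a) is trivial. Otherwise $m=\Omega(\Psi_p/K^{1/p})$, and by Lemma 11 every instance above has $\bar\Delta\ge\Delta$.

(a) Suppose the algorithm uses $Q$ bits. Each player can construct the items at its own depth, and the players speak in stream order. A player simulates the algorithm on its items. It then broadcasts the memory state and, for each held item, the pointer or bit of that item's vertex.

These labels determine the parameters of the held items, so the next player can simulate any pull. A label takes at most $\lceil\log_2m\rceil\le\lceil\log_2N\rceil$ bits, so each message has at most $2Q$ bits. After $p$ rounds the last player obtains $S$ with probability at least $2/3$, and the position of its leaf block reveals the desired bit. Lemma 10 gives $2(p+1)Q=\Omega(m/p^2)$.

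(b) The assumptions give $m\ge2$. Set all leaf bits to $0$ and choose the root's pointer uniformly at random. The items held after the last leaf has passed are independent of the pointer. If there are at most $H$ of them, they contain at most $H/k_1$ complete leaf blocks. The success probability is then at most $H/(k_1m)$. Hence
$$H\ge\tfrac23k_1m=\Omega\big(\min\{N,\sqrt{K/\Delta}\}\big).\qquad∎$$

## 6 Concluding Remarks

First, the lower bound does not depend on asking for an exact answer. In our instances every assortment has total preference at most $5/4$, and every item of $S$ has $\eta_i\ge\frac1{32}\cdot\frac3{4K}\ge\Delta$. By (1) and (2), every other assortment has reward at most $\theta_{\mathbf v}-4\Delta/9$. So Theorem 8 also applies to finding an assortment within $\Delta/3$ of the optimum.

Second, for $2\le p<K$ our bounds differ by a factor polynomial in $K$ and $\log(N/\Delta)$. We do not know the right power of $K$ in this range.

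Third, we have not tried to minimize pulls. Already in MAB with sublinear memory, extra passes are needed to be pull-efficient without knowing the gap [AW24], or to be instance-sensitive [KW25]. The joint tradeoff between passes, space and instance-sensitive pulls in MNL-bandit remains open.

## References

- [AHY08] P. K. Agarwal, S. Har-Peled, H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.*, 2008.
- [AKZ19] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- [AW20] S. Assadi, C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.
- [AW24] S. Assadi, C. Wang. The best arm evades: near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. *COLT*, 2024.
- [BI75] E. M. Bronshteyn, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
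- [CC07] T. M. Chan, E. Y. Chen. Multi-pass geometric algorithms. *Discrete Comput. Geom.*, 2007.
- [CCM16] A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. *Theory of Computing*, 2016.
- [CGW25] N. E. Çekirge, W. Gay, D. P. Woodruff. Multipass linear sketches for geometric LP-type problems. arXiv:2507.11484.
- [Cha06] T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Comput. Geom.*, 2006.
- [CW16] A. Chakrabarti, A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. *SODA*, 2016. arXiv:1507.04645.
- [Fan22] B. Fang. Fixed-budget pure exploration in multinomial logit bandits. *IJCAI*, 2022.
- [GHPZ23] V. Goyal, S. Humair, O. Papadigenopoulos, A. Zeevi. MNL-Prophet: sequential assortment selection under uncertainty. arXiv:2308.05207.
- [GK01] M. Greenwald, S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.
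- [HS08] J. Hershberger, S. Suri. Adaptive sampling for geometric problems over data streams. *Comput. Geom.*, 2008.
- [KW25] N. Karpov, C. Wang. Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap. arXiv:2502.01067.
- [KZ22] N. Karpov, Q. Zhang. Instance-sensitive algorithms for pure exploration in multinomial logit bandit. *AAAI*, 2022. arXiv:2012.01499.
- [LO26] J. Lee, M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. arXiv:2605.25592.
- [MP80] J. I. Munro, M. S. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 1980.
- [Yan21] J. Yang. Fully gap-dependent bounds for multinomial logit bandit. *AISTATS*, 2021.

## Appendix A: More Preliminaries

### A.1 Quantiles

**Lemma 12.** *Let $q\ge1$. On a stream of at most $N$ values, $O(q\log N)$ words suffice to produce at any time at most $3q$ of the values, called fences, such that any interval without a fence contains at most a $1/q$ fraction of the values seen so far.*

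*Proof.* Break ties by arrival time. The deterministic summary of [GK01] uses $O(\varepsilon^{-1}\log N)$ words. After any $n\le N$ insertions it returns, for any $k\in[n]$, an element whose rank is within $\varepsilon n$ of $k$.

Take $\varepsilon=1/(3q)$ and $e=\lfloor\varepsilon n\rfloor$, and query the multiples of $e+1$. There are at most $3q$ of them. Any $3e+1$ consecutive ranks contain a queried rank together with the $e$ ranks on each side of it, and hence contain a fence. So an interval without a fence has at most $3e\le n/q$ values. ∎

### A.2 Proof of Lemma 1

For $\theta\in[0,1]$ we have $|\hat\ell_i(\theta)-\ell_i(\theta)|\le2\gamma$.

(a) At $\theta=R(S)$ this gives $|\sum_{i\in S}\hat\ell_i(\theta)-\theta|\le\xi$. Now apply (1) to the estimates.

(b) We have $|\hat\ell_i(\theta)-\eta_i|\le\Delta/4+2\gamma<\Delta/2$ for every item. So (2) gives the strict order. If $|S_{\mathbf v}|<K$, then $\eta_j\le-\Delta$ for $j\notin S_{\mathbf v}$, and $\hat\ell_j(\theta)<0$. For $i\in S_{\mathbf v}$ we have $\hat r_i\ge\theta_{\mathbf v}+\Delta>\theta$ and $\hat v_i>0$, so $\hat\ell_i(\theta)>0$.

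(c) The first claim follows from (a). The second then follows from (b). ∎

### A.3 Proof of Lemma 2

Write $J=[a,a+L]$, $U=[b,b+s]$ and $u_j=(\hat v_j-b)/s\in[0,1]$. For each grid point $z=a+kL/n$ with $k\in\{-2n,\dots,n\}$, hold the $K$ items with the largest score
$$\hat\ell_j(z)-Ls\,u_j^2.$$

Fix $i$ and $\theta\in J$. Choose the grid point $z$ nearest to $\theta-2Lu_i\in[a-2L,a+L]$, and put $w=(\theta-z)/(2L)$. Then $|u_i-w|\le1/(4n)$. Since $\hat\ell_j(z)=\hat\ell_j(\theta)+(\theta-z)\hat v_j$, the score of $j$ equals
$$\hat\ell_j(\theta)-Ls(u_j-w)^2$$
plus a term independent of $j$. If $i$ is not held, the $K$ items held for $z$ score at least as much as $i$. Each of them therefore satisfies
$$\hat\ell_j(\theta)\ge\hat\ell_i(\theta)-Ls(u_i-w)^2\ge\hat\ell_i(\theta)-\frac{Ls}{16n^2}.\qquad∎$$

### A.4 Proof of Lemma 3

Write $T_x=\mathrm{Top}(X,x)$, and let $x\le y$. Suppose $j\in T_y\setminus T_x$. Its line is positive at $x$, so $|T_x|=K$ and $|T_x\setminus T_y|\ge|T_y\setminus T_x|$. Every $a\in T_x\setminus T_y$ precedes $j$ in the order at $x$ and follows it at $y$. This forces $\hat v_a>\hat v_j$. Hence there is an injection $\pi:T_y\to T_x$ that fixes the common items and strictly increases the preference of the others.

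Number the occupied cells $1,2,\dots$ from left to right. Let $\Phi(x)$ be the sum of the cell numbers of the items in $T_x$. The injection shows that $\Phi$ is non-increasing. It also shows that if $\Phi(x)=\Phi(y)$, then $\pi$ is a bijection that preserves cells. So $\Phi(x)=\Phi(y)$ exactly when the signatures agree.

Since $\Phi$ takes integer values in $[0,KM]$, part (a) follows. In (b) we have $\Phi(x)=\Phi(\theta)$, so the injection $\pi:T_\theta\to T_x$ preserves cells. Thus $\hat v_i<\hat v_{\pi(i)}$ are two points of one cell of the signature at $x$. ∎

## Appendix B: Proof of Theorem 7

Let $n=\lceil(K\Delta)^{-1/2}\rceil$. Feed the items with $\hat v_i\le1/K$ to $\mathrm{SKETCH}([0,1],[0,1/K],n)$. Divide the others into $O(\log K)$ classes $\hat v_i\in(w,2w]$, with $w=1/K,2/K,4/K,\dots$

Fix a class and put $h=2/(Kw)$. Hold its $K$ items with the largest $\hat r_i$, called *leaders*. Once there are $K$ leaders, let $\rho$ be their smallest estimated reward. This value never decreases. The leaders form an assortment, so by (1) their estimated lines sum to at most $\theta_{\mathbf v}+\xi\le2$ at $\theta_{\mathbf v}$. Therefore $\rho\le\theta_{\mathbf v}+h$.

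For an integer $a$, let bucket $a$ be the reward range $((a-1)h,ah]$. When an item is rejected as a leader or ceases to be one, feed it to the sketch of its bucket,
$$\mathrm{SKETCH}\big([(a-2)h,ah],\ [w,2w],\ n\big).$$
Once $ah<\rho-h$, delete bucket $a$ and discard any later items sent to it. Fed items have $\hat r_i\le\rho$, so at most two buckets of the class are nonempty at any time. In total we hold $O(Kn\log K)$ items, as claimed.

Suppose that $i\in S_{\mathbf v}$ belongs to the class and is not a leader at the end. For the final $\rho$ we have $\rho-h\le\theta_{\mathbf v}<\hat r_i\le\rho$. So its bucket $a$ is never deleted, and $\theta_{\mathbf v}\in[(a-2)h,ah]$.

Every sketch has $Ls\le4/K$, so its error in Lemma 2 is at most $\Delta/4$. If an item $i\in S_{\mathbf v}$ were not held at the end, there would thus be $K$ other items with $\eta_j\ge\eta_i-\Delta/4-4\gamma>\eta_i-\Delta$. By (2) they would all lie in $S_{\mathbf v}$, which is impossible. So the held pool contains $S_{\mathbf v}$, and Lemma 1(c) recovers it. ∎
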